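# THE LEAST UNIFORM ERROR OF ESTIMATES WITH NEARLY THE SAME MEAN AS THE KERNEL ESTIMATE

Claude

*Autonomous unpublished manuscript*

Silverman showed that, for suitable kernels, the kernel estimate of a density departs from its mean by about $C_1\{(nh)^{-1}\log(1/h)\}^{1/2}$ in the uniform norm. Arbitrary estimates with nearly the same mean are studied here. The density lies in a Hölder ball of order $\beta$ and the window width is small for that ball, as when $h=n^{-a}$ with $1/(2\beta+1)<a<1$. For such windows the logarithm can be removed while the mean is preserved to within any prescribed power of $n$. If the means must agree to within $(nh)^{-1/2}(nh^{2\beta+1})^{k/2}$, where $k\to\infty$, the least root mean square uniform deviation at each interior density is given by Silverman's formula with $\min\{k,\log(1/h)\}$ in place of $\log(1/h)$. This is asymptotically exact if $k\le0.91\log(1/h)$ or $k/\log(1/h)\to\infty$, and correct to within five per cent otherwise. The same substitution gives a necessary and sufficient condition for such estimates of a derivative of order less than $\beta$ to be uniformly consistent in mean square.

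*Key words and phrases.* Density estimate, density derivative estimate, nearly unbiased estimate, lower bound, law of the logarithm, Riesz product, Hermite polynomial.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on the line. With kernel $\delta$ and window width $h=h(n)$, the estimate of Rosenblatt (1956) is

$$f_n(x)=(nh)^{-1}\sum_{\nu=1}^n\delta\{h^{-1}(x-X_\nu)\}.\tag{1}$$

For uniformly continuous $f$ and suitable $\delta$ and $h$, Silverman (1978) proved that

$$\{(nh)^{-1}\log(1/h)\}^{-1/2}\sup|f_n-\mathbb Ef_n|\to_P C_1=\Big\{2\sup f\int\delta^2\Big\}^{1/2}.\tag{2}$$

He also showed that, for $r\ge1$ and $h\to0$, uniform consistency of $f_n^{(r)}$ is equivalent to $n^{-1}h^{-2r-1}\log(1/h)\to0$. At a single point neither logarithm is needed. This paper asks whether the logarithm is peculiar to the estimate (1), or is forced on every estimate with essentially the same bias.

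The refinements of (2) by Stute (1982), Giné and Guillou (2002) and Einmahl and Mason (2005) concern kernel-type estimates only. Minimax bounds, such as that of Korostelev and Nussbaum (1999), cover all estimates but place no constraint on the mean. The trade-off between bias and random error over all estimates was studied by Low (1995) and Derumigny and Schmidt-Hieber (2023a, b). Their bounds concern pointwise and integrated errors, and do not contain the logarithm in (2). If the mean must equal $\mathbb Ef_n$ exactly for every density, the theory of unbiased estimation going back to Halmos (1946) shows that $f_n$ is best for convex losses. It turns out that a very small tolerance changes this conclusion.

Fix $\beta>0$ and $B_0>0$, and let $\beta_0$ be the largest integer less than $\beta$. Let $\mathcal F$ be the class of densities with

$$|f|_\beta=\sum_{j\le\beta_0}\sup|f^{(j)}|+\sup_{x\ne y}\frac{|f^{(\beta_0)}(x)-f^{(\beta_0)}(y)|}{|x-y|^{\beta-\beta_0}}\le B_0 ,$$

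and call $f$ *interior* if the inequality is strict. Put

$$\sigma=(nh)^{-1/2},\qquad R=h^\beta/\sigma=(nh^{2\beta+1})^{1/2}.$$

The windows considered satisfy condition (D2) of Section 3, under which $R\to0$. An estimate $T_n$ will be called *$k$-faithful* if

$$\sup|\mathbb ET_n-\mathbb Ef_n|\le\sigma R^k\qquad\text{for every }f\in\mathcal F.\tag{3}$$

Here $k\ge1$ may depend on $n$. The value $k=1$ permits a change of $h^\beta$ in the mean, which is the order of the bias of a high order kernel.

Section 3 shows that, for Silverman's kernels and $k\to\infty$, the least root mean square value of $\sup|T_n-\mathbb Ef_n|$ among $k$-faithful estimates is, at every interior density, approximately

$$C_1\big[(nh)^{-1}\min\{k,\log(1/h)\}\big]^{1/2}.\tag{4}$$

The ratio of the two tends to one if $k\le\log(1/h)/\log3$ or $k/\log(1/h)\to\infty$. In the intervening range its limit points are shown only to lie in $[0.95,1]$. For fixed $k>1$ the least value is of exact order $(nh)^{-1/2}$.

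The upper bound is attained by an explicit estimate. For example, take the normal kernel, $h=n^{-1/5}$ and $\beta=3$. The simplest form of the estimate alters the mean by at most $n^{-1+o(1)}$, and reduces the uniform deviation from order $n^{-2/5}(\log n)^{1/2}$ to order $n^{-2/5}$. Section 4 gives the corresponding change in the condition for consistency of derivative estimates.

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $F_n$ for the empirical distribution function, and $\delta_h(x)=h^{-1}\delta(x/h)$, with the same convention for other kernels. Estimates are jointly Borel in $x$ and the data, and may be randomized. The letters $C$ and $c$ denote positive constants which do not depend on $n$ or $k$, or on the integer $m$ introduced below.

## 2. Preliminary results

The first result concerns an auxiliary kernel. Fix a real, even, rapidly decreasing function $K$ whose Fourier transform is one on $[-1,1]$ and zero outside $[-2,2]$.

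**Proposition 1.** *Suppose $f\in\mathcal F$ and $0<w\le1$. Then $\sup|K_w*f-f|\le Cw^\beta$. If $\max\{2,\log(1/w)\}\le s\le nw$, then*

$$\big\|\sup|K_w*dF_n-K_w*f|\big\|_s\le C\{s/(nw)\}^{1/2}.$$

*The constants do not depend on $f$, $w$ or $s$.*

**Proof.** All moments of $K$ of positive order vanish, so the first part follows from Taylor's theorem.

Let $U=K_w*dF_n-K_w*f$. Then $U=U*K_{w/2}$. Since $w^{-1/s}\le e$, Hölder's inequality gives $\sup|U|^s\le C^s\int|U|^s$. For independent centred $Y_\nu$ and $s\ge2$, Rosenthal's inequality, with the constants of Pinelis (1994), states that

$$\mathbb E\Big|\sum Y_\nu\Big|^s\le C^s\Big\{\Big(s\sum\mathbb EY_\nu^2\Big)^{s/2}+s^s\sum\mathbb E|Y_\nu|^s\Big\}.$$

Both the supremum and the integral of $\operatorname{var}U(x)$ are at most $C/(nw)$. Hence

$$\mathbb E\int|U|^s\le C^s\big[\{s/(nw)\}^{s/2}+s\{s/(nw)\}^{s-1}\big].$$

The result follows because $s\le nw$ and $s-1\ge s/2$. ∎

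Next comes a formula for differentiating a polynomial at the origin. A bound of order $m^{1/2}$ in (5) is to be expected from the weighted Markov–Bernstein inequality of Freud (1977), but the constant matters here. Let $m\ge2$ be even. Let $H$ be the Hermite polynomial of degree $m$ for the weight $e^{-t^2}$, with zeros $t_1,\dots,t_m$, and set

$$c_l=-\frac{H(0)}{t_l^2H'(t_l)},\qquad a_j=\sum_lc_lt_l^j,\qquad\Lambda=(2m)^{1/2}+\tfrac12 .$$

**Proposition 2.** *The zeros satisfy $t_l^2\le2m-2$. Also $a_1=1$, $a_j=0$ for all other $j\le m$, and*

$$\sum_l|c_l|e^{t_l^2/2}\le\Lambda,\qquad\sum_{j>m}\frac{a_j^2}{j!}\le\frac2{m-1}.\tag{5}$$

**Proof.** The $t_l$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $(j/2)^{1/2}$, $1\le j<m$. Therefore $t_l^2\le2m-2$ and $\sum t_l^2=m(m-1)/2$. Since $H$ is even, comparison of residues gives, for $|z|>\max t_l$,

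$$\sum_{j\ge0}a_jz^{-j-1}=\sum_l\frac{c_l}{z-t_l}=\frac1{z^2}-\frac{H(0)}{z^2H(z)}.\tag{6}$$

This determines $a_j$ for $j\le m$.

Put $A=2m+1$ and $\psi(t)=H(t)e^{-t^2/2}$, so that $\psi''+(A-t^2)\psi=0$. Following Sonin's method (Szegő (1975), Chapter 7), note that $\psi^2+\psi'^2/(A-t^2)$ has derivative $2t\psi'^2/(A-t^2)^2$. Thus

$$\psi(t)^2+\psi'(t)^2/(A-t^2)\ge\psi(0)^2\qquad\text{for }t^2<A.\tag{7}$$

It follows that

$$|c_l|e^{t_l^2/2}=\frac{|\psi(0)|}{t_l^2|\psi'(t_l)|}\le\frac1{t_l^2(A-t_l^2)^{1/2}}\le\frac1{t_l^2A^{1/2}}+\frac1A,$$

where the last step uses $A-t_l^2\ge1$. As $\sum t_l^{-2}=-H''(0)/H(0)=2m$, summation gives the first part of (5).

For $z>\max t_l$ the expansion of $1/H(z)$ in powers of $1/z$ has nonnegative coefficients, because the zeros occur in pairs $\pm t_l$. So (6) implies that $|a_j|\le z^{j-1}|H(0)|/H(z)$ for $j>m$, and hence that

$$\sum_{j>m}a_j^2/j!\le\psi(0)^2/\{z\psi(z)\}^2 .$$

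Choose $z$ to maximize $\psi$ to the right of its last zero. On $[A^{1/2},\infty)$ the function $\psi$ is positive and convex and tends to zero, so $\psi'<0$ there. Thus $z^2<A$, and (7) gives $\psi(z)^2\ge\psi(0)^2$. Finally $z^2\ge\max t_l^2\ge(m-1)/2$. ∎

The last result of the section replaces a sum by a bounded variable with almost the same mean. Define

$$S_0=\sum_lc_l\operatorname{Im}\prod_{\nu=1}^n(1+it_lY_\nu),\qquad S=\max\{-\Lambda,\min(S_0,\Lambda)\}.\tag{8}$$

Products of this kind were used by Salem and Zygmund (1947) and McLeish (1974). Isolating the linear term of a product by a signed mixture is a device of Pisier (1980). For the related problem of approximating Rademacher sums by polynomials with only high order terms, see Oleszkiewicz (2017) and Eskenazis and Zhang.

**Proposition 3.** *Let $Y_1,\dots,Y_n$ be real, independent and identically distributed, with $|Y_1|\le b$, $n\mathbb EY_1=\mu$ and $n\mathbb EY_1^2\le1-\varepsilon$, where $0<\varepsilon<1$. Suppose $m|\mu|\le\frac12$ and $2mb^2\le\varepsilon$, and put $\eta=\Lambda\exp\{-\varepsilon^3/(2b^2)\}$. Then*

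$$|\mathbb ES-\mu|\le2|\mu|^{m+1}+\eta,\qquad\Big\|S-\sum Y_\nu\Big\|_2\le2m^{-1/2}+7m|\mu|+\eta .$$

**Proof.** Let $Q=\sum Y_\nu^2$. The $l$th product in (8) has modulus at most $\exp(t_l^2Q/2)$. By Proposition 2, $S=S_0$ if $Q\le1$, and $|S_0|\le\Lambda e^{m(Q-1)}$ otherwise. Take $\lambda=\varepsilon/b^2\ge2m$. Since $e^y\le1+(1+\varepsilon)y$ on $[0,\varepsilon]$,

$$\mathbb E(S-S_0)^2\le\Lambda^2\,\mathbb Ee^{\lambda(Q-1)}\le\Lambda^2e^{-\lambda\varepsilon^2}=\eta^2.$$

It is therefore enough to consider $S_0$. By independence,

$$\mathbb ES_0=\sum_lc_l\operatorname{Im}(1+it_l\mu/n)^n=\mu+\sum_{j>m}a_j\binom nj(\mu/n)^j\operatorname{Im}(i^j).$$

The first assertion follows, since $|a_j|\le j!$ by (5).

Let $e_j$ be the $j$th elementary symmetric function of the centred variables $Y'_\nu=Y_\nu-\mu/n$. The $e_j$ are orthogonal, and $\mathbb Ee_j^2\le1/j!$. If $S_0'$ is formed from the $Y'_\nu$, then $S_0'=\sum a_j\operatorname{Im}(i^j)e_j$, so (5) gives $\|S_0'-e_1\|_2\le2m^{-1/2}$. Moreover

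$$\prod(1+itY_\nu)-\prod(1+itY'_\nu)=\sum_j(it)^je_j\{(1+it\mu/n)^{n-j}-1\},$$

which has $L^2$ norm at most $(e^{|t\mu|}-1)e^{t^2/2}$. Hence $\|S_0-S_0'\|_2\le2\Lambda(2m)^{1/2}|\mu|\le6m|\mu|$. As $\sum Y_\nu=e_1+\mu$, the second assertion follows. ∎

## 3. Estimation of the density

Two conditions are used in this section.

**(D1)** $\delta$ is a bounded integrable Borel function with $\int\delta^2>0$.

**(D2)** $nh/(\log n)^3\to\infty$, and $R(\log n)^A\to0$ for every $A$.

It is not assumed that $\int\delta=1$. Condition (D2) holds if $h=n^{-a}$ with $1/(2\beta+1)<a<1$. It implies that $n^{-1}\le h\le n^{-1/(2\beta+1)}$ and $R\ge n^{-\beta}$ for large $n$.

The new estimate is defined, for large $n$, as follows. Put $\varepsilon=1/\log\log n$ and $w=h(\log n)^2$. Set aside the last $\lfloor n^{1/2}\rfloor$ observations, with empirical distribution function $G_n$, and let $n'$ be the number remaining. Let

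$$\hat M=\varepsilon+\sup|K_{1/\log n}*dG_n|,\qquad g=\delta_h-\delta_h*K_w,\qquad\tau^2=\frac{\hat M\int g^2}{(1-\varepsilon)n'} .$$

Let $S(x)$ be the variable (8) formed from $Y_\nu=g(x-X_\nu)/(n'\tau)$, $\nu\le n'$, and define

$$T_n(x)=(\delta_h*K_w*dF_{n'})(x)+\tau S(x).\tag{9}$$

Replacing $S(x)$ by $\sum Y_\nu$ would give the kernel estimate $\tilde f_n=\delta_h*dF_{n'}$. The construction requires no knowledge of $\beta$ or $B_0$.

**Theorem A.** *Suppose* (D1) *and* (D2) *hold, and $m=m(n)$ is even with $2\le m\le2\log n$. Put $\zeta=(2\beta+2)\log\log n/\log(1/R)$, so that $\zeta\to0$. Then the estimate* (9) *has the following properties.*

(a) *For large $n$ it is $k$-faithful with $k=(1-\zeta)(m+1)$.*

(b) *For every $f\in\mathcal F$,*

$$\sup|T_n-\mathbb Ef_n|\le\{C_1+o(1)\}\,\sigma\,(m^{1/2}+\tfrac12)\quad\text{a.s.},$$

*and the same bound holds for the $L^p$ norm of the left side, for each fixed $p<\infty$.*

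(c) *For every $f\in\mathcal F$ and large $n$, $\sup_x\|T_n(x)-f_n(x)\|_2\le C\sigma m^{-1/2}$.*

If $m\to\infty$, part (c) shows that $T_n$ keeps the pointwise limit distribution and asymptotic variance of $f_n$ as well as its mean.

**Proof.** Apply Proposition 1 to the reserved observations with $s=n^{1/4}$. By Markov's inequality the event

$$\Omega_n=\{\sup f\le\hat M\le\sup f+2\varepsilon\}$$

has probability at least $1-\exp(-n^{1/4})$ for large $n$, uniformly on $\mathcal F$. In any case $\varepsilon\le\hat M\le C\log n$.

We have $\sup|g|\le C/h$. Also $h\int g^2\to\int\delta^2$, because $\int(\delta_h*K_w)^2\le C/w$. Therefore

$$c\varepsilon^{1/2}\sigma\le\tau\le C\sigma(\log n)^{1/2},\qquad\text{and}\qquad\tau=\{2^{-1/2}C_1+o(1)\}\sigma\ \text{ on }\Omega_n.\tag{10}$$

Proposition 1 also gives

$$\sup|g*f|\le Cw^\beta=C\sigma R(\log n)^{2\beta}.\tag{11}$$

Fix $x$ and condition on the reserved observations. On $\Omega_n$ the $Y_\nu$ satisfy $n'\mathbb EY_\nu^2\le1-\varepsilon$. They are bounded by $b=C\sigma\varepsilon^{-1/2}$, and

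$$|\mu|=|g*f(x)|/\tau\le R(\log n)^{2\beta+1}.$$

By (D2), Proposition 3 applies for large $n$, with $\eta\le\exp\{-(\log n)^{5/2}\}$.

Now $\mathbb ET_n(x)-\mathbb Ef_n(x)=\mathbb E[\tau\{S(x)-\mu\}]$, and $\tau|S(x)-\mu|\le C\sigma\log n$ always. Splitting the expectation according to $\Omega_n$ gives

$$|\mathbb ET_n(x)-\mathbb Ef_n(x)|\le C\sigma\log n\,\Big[\{R(\log n)^{2\beta+1}\}^{m+1}+\exp\{-(\log n)^{5/2}\}\Big].$$

The first term in the bracket is the larger, since $R^{m+1}\ge\exp\{-3\beta(\log n)^2\}$. For large $n$ the right side is thus at most $\sigma\{R(\log n)^{2\beta+2}\}^{m+1}$, which is (a).

For (b), the bound $|S(x)|\le\Lambda$ gives

$$\sup|T_n-\mathbb Ef_n|\le\sup|K_w*dF_{n'}-K_w*f|\int|\delta|+\sup|g*f|+\tau\Lambda .$$

By Proposition 1 with $s=\log n$, the first term has $L^s$ norm $O\{\sigma(\log n)^{-1/2}\}$. It exceeds $e^2$ times that norm with probability at most $n^{-2}$, so it is $o(\sigma)$ almost surely and in $L^p$. The second term is $o(\sigma)$ by (11). The third satisfies the stated bound in both senses, by (10) and the probability estimate for $\Omega_n$.

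For (c), note that $T_n-\tilde f_n=\tau(S-\sum Y_\nu)$. On $\Omega_n$ its conditional $L^2$ norm is at most $C\sigma m^{-1/2}$, by Proposition 3. Off $\Omega_n$ it is bounded by $Cn$, and so contributes negligibly. Finally $\|\tilde f_n(x)-f_n(x)\|_2^2\le Ch^{-1}(1/n'-1/n)\le C\sigma^2n^{-1/2}$. ∎

The next theorem is the converse. It holds at each interior density, and so applies even to an estimate designed for that density. For $p\ge2$ define

$$\lambda_p=\frac{2}{p\log\{(p+1)/(p-1)\}} .$$

This increases from $\lambda_2=1/\log3=0.910\ldots$ to the limit one.

**Theorem B.** *Suppose* (D1) *and* (D2) *hold, $2\le p<\infty$, and $f$ is an interior member of $\mathcal F$. Let $T_n$ be any $k$-faithful estimates, and let $\Delta=\|\sup|T_n-\mathbb Ef_n|\|_p$, computed under $f$.*

(a) *If $\liminf k>1$, then $\Delta\ge\{2^{-1/2}C_1-o(1)\}\sigma$.*

(b) *If $k\to\infty$, then $\Delta\ge\{C_1-o(1)\}\,\sigma\,[\min\{k,\lambda_p\log(1/h)\}]^{1/2}$.*

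(c) *If $k/\log(1/h)\to\infty$, then $\Delta\ge\{C_1-o(1)\}\,\sigma\,\{\log(1/h)\}^{1/2}$.*

The proof tests the estimate against linear combinations of likelihood ratios, as in Barankin (1949); part (a) is the argument of Chapman and Robbins (1951). The difficulty in (b) and (c) is that the useful alternatives are many standard errors away from $f$, while $\mathcal F$ allows perturbations at scale $h$ of only $O(R)$ standard errors. Two propositions are used to extend the information in (3) by analytic continuation.

**Proposition 4.** *Let $u$ be a real function with $|u|\le b$, $\mathbb Eu(X_1)=0$ and $n\mathbb Eu(X_1)^2=1$. For complex $\theta=\xi+iy$ let $L(\theta)=\prod\{1+\theta u(X_\nu)\}$. If $b|\theta|\le\frac12$ and $1\le q\le2$, then*

$$\|L(\theta)\|_q\le\exp\{\tfrac12y^2+\tfrac12(q-1)\xi^2+Cb|\theta|^3\}.\tag{12}$$

*If $\tilde L$ is formed from another such function $\tilde u$ with $u\tilde u=0$, then for all $\theta$ and $\theta'$,*

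$$\mathbb E|L(\theta)\tilde L(\theta')|\le\mathbb E|L(\theta)|\;\mathbb E|\tilde L(\theta')|.\tag{13}$$

**Proof.** For $|z|\le\frac12$,

$$|1+z|^q=1+q\operatorname{Re}z+\tfrac12q\{(\operatorname{Im}z)^2+(q-1)(\operatorname{Re}z)^2\}+O(|z|^3).$$

Put $z=\theta u(X_1)$, take expectations and raise to the power $n$ to obtain (12).

Next, $|1+\theta u||1+\theta'\tilde u|=|1+\theta u|+|1+\theta'\tilde u|-1$. The two moduli have means $A,A'\ge1$, and $A+A'-1\le AA'$. This gives (13). ∎

**Proposition 5.** *Let $0<2a\le\rho'\le\rho$ and $B\ge1$. Suppose the polynomial $\phi$ satisfies $|\phi|\le\eta$ on $[-2a,2a]$ and $|\phi|\le B$ on the disc $|\theta|\le2\rho$. Then $|\phi(\theta)|\le B\eta^\omega$ for $|\theta|\le\rho'/2$, where $\omega=\log(\rho/\rho')/\log(\rho/a)$.*

**Proof.** Apply Hadamard's three circles theorem to $\phi(z+a^2/z)$ on $a\le|z|\le\rho$. This gives the bound on the image of $|z|=\rho'$, which is an ellipse surrounding the disc $|\theta|\le\rho'/2$. The maximum principle completes the proof. ∎

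**Proof of Theorem B.** Fix $s<1$ close to one. Constants may now depend on $f$, $p$ and $s$. All estimates below are uniform in the indices $j$ and $l$.

Let $M=\sup f$, and let $I$ be a bounded open interval on which $f\ge sM$. Smooth functions with compact support and integral zero are dense in $L^2(\mathbf R)$. Choose such a function $\gamma$ with

$$\int\gamma^2=1,\qquad\int\delta(-z)\gamma(z)\,dz\ge s\Big(\int\delta^2\Big)^{1/2}.$$

Choose points $x_1,\dots,x_N$, with $c/h\le N\le C/h$, so that the functions $\gamma_j(x)=\gamma\{(x-x_j)/h\}$ have disjoint supports in $I$. Put $u_j=\alpha_j\gamma_j/f$ on $I$ and $u_j=0$ elsewhere, where $\alpha_j>0$ makes $n\int u_j^2f=1$. Then $sM\sigma^2\le\alpha_j^2\le M\sigma^2$ and $|u_j|\le C\sigma$.

Let $L_j(\theta)$ be the product formed from $u_j$. By (D2), the remainder in (12) is $o(1)$ whenever $|\theta|^2=O(\log n)$. This covers every $\theta$ used below.

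We have $|\alpha_j\gamma_j|_\beta\le C/R$, and $f$ is interior. Hence there is a constant $c_0\in(0,1]$ such that, with $a=c_0R$, the function $f(1+\theta u_j)$ belongs to $\mathcal F$ for real $|\theta|\le2a$ and large $n$. Its likelihood ratio with respect to $f$ is $L_j(\theta)$. Under this density the mean of $f_n(x_j)$ increases by $\sigma\kappa_j\theta$, where

$$\kappa_j=\sigma^{-1}\alpha_j\int\delta(-z)\gamma(z)\,dz,\qquad\kappa:=2^{-1/2}s^{3/2}C_1\le\kappa_j\le2^{-1/2}C_1 .$$

With all expectations taken under $f$, set

$$D_j=\sigma^{-1}\{T_n(x_j)-\mathbb Ef_n(x_j)\},\qquad D=\big\|\max_j|D_j|\big\|_p\le\Delta/\sigma .$$

It may be assumed that $D$ is finite. By (3), the polynomial $\phi_j(\theta)=\mathbb E\{D_jL_j(\theta)\}-\kappa_j\theta$ satisfies

$$|\phi_j(\theta)|\le R^k\qquad\text{for }-2a\le\theta\le2a.\tag{14}$$

For complex $\theta$ with $|\theta|^2=O(\log n)$, Schwarz's inequality and (12) give

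$$|\phi_j(\theta)|\le C(1+D)e^{|\theta|^2/2}.\tag{15}$$

*Part* (a). By (14),

$$\kappa a-2R^k\le\mathbb E[D_1\{L_1(a)-1\}]\le D(e^{a^2}-1)^{1/2}.$$

Thus $D\ge\kappa-o(1)$. Let $s\to1$.

*Part* (b). Let $q=p/(p-1)$, so that $2q-1=(p+1)/(p-1)$, and suppose $s^2(2q-1)>1$. Put

$$\ell=\lfloor\min(sk,\lambda_p\log N)\rfloor,\qquad t=s(2\ell)^{1/2},\qquad\chi=se^{(1-s^2)/2}.$$

Then $\ell\to\infty$ and $\chi<1$. Write $e^{\theta^2/4}L_j(\theta)=\sum_dA_{jd}\theta^d$, and define

$$P_j=e^{-t^2/4}\sum_{d\le\ell}A_{jd}t^d .$$

The untruncated sum would give $L_j(t)$. It will be shown that

$$\mathbb E(D_jP_j)\ge\{\kappa-o(1)\}t-o(1+D),\qquad\Big\|N^{-1}\sum_j|P_j|\Big\|_q\le1+o(1).\tag{16}$$

Apply Proposition 5 with $\rho=1$ and $\rho'=2a$, using (14) and (15). Since $a\le R$, it gives $|\phi_j|\le C(1+D)(2R)^k$ on $|\theta|\le a$. The coefficient $b_{jd}$ of $\theta^d$ in $\phi_j$ therefore satisfies $|b_{jd}|\le C(1+D)(2R)^ka^{-d}$.

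Let $\pi_d$ be the probability that a Poisson variable of mean $t^2/4$ is at most $(\ell-d)/2$. Multiplying the power series gives

$$\mathbb E(D_jP_j)=\kappa_jt\pi_1+\sum_{d\le\ell}b_{jd}t^d\pi_d .$$

Here $\pi_1\to1$, because $t^2/4=s^2\ell/2$. Since $\ell\le sk$, the sum is bounded in modulus by

$$C(1+D)(2R)^k(\ell+1)(t/a)^\ell\le C(1+D)(4tR^{1-s}/c_0)^k .$$

This is $o(1+D)$ by (D2), which proves the first part of (16).

For the second part, let $M_j(\rho)$ be the average of $|e^{\theta^2/4}L_j(\theta)|$ over the circle $|\theta|=\rho$. Cauchy's formula gives $|A_{jd}|\le\rho^{-d}M_j(\rho)$, and (12) gives

$$\mathbb EM_j(\rho)\le2e^{\rho^2/4},\qquad\|M_j(\rho)\|_q\le2e^{(2q-1)\rho^2/4}.$$

First take $\rho^2=2\ell/(2q-1)$, so that $\rho<t$. By the definition of $\lambda_p$,

$$\|P_j\|_q\le2(\ell+1)(t/\rho)^\ell e^{\ell/2-t^2/4}=2(\ell+1)\chi^\ell(2q-1)^{\ell/2}=o(N^{1/p}).\tag{17}$$

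Next take $\rho^2=2\ell$ and bound the terms omitted from $P_j$. As $L_j(t)\ge0$,

$$|P_j|\le W_j:=L_j(t)+(1-s)^{-1}s^\ell e^{-t^2/4}M_j(\rho),\qquad\mathbb EW_j\le1+C\chi^\ell .$$

Each $W_j$ is an integral of $|L_j(\theta)|$ against a positive measure. Thus (13) implies that $\mathbb E(W_jW_l)\le\mathbb EW_j\,\mathbb EW_l$ for $j\ne l$. Since $0<q-1\le1$,

$$\Big(\sum_j|P_j|\Big)^q\le\sum_j|P_j|^q+\sum_jW_j\Big(\sum_{l\ne j}W_l\Big)^{q-1}.$$

Apply Jensen's inequality to the $j$th term of the last sum, under the probability with density $W_j/\mathbb EW_j$. The expectation of that sum is then seen to be at most $(\sum\mathbb EW_j)^q$. By (17), $\sum\mathbb E|P_j|^q=o(N^q)$. This completes the proof of (16).

Hölder's inequality gives

$$N^{-1}\sum_j\mathbb E(D_jP_j)\le D\,\Big\|N^{-1}\sum_j|P_j|\Big\|_q.\tag{18}$$

Hence $D\ge\{\kappa-o(1)\}t=\{s^{5/2}C_1-o(1)\}\ell^{1/2}$. Letting $s\to1$ proves (b).

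*Part* (c). It suffices to treat $p=q=2$. Let $\Gamma$ be the normal law with mean zero and variance $s$, so that $e^{y^2/2}$ is $\Gamma$-integrable. Now put

$$t^2=2s\log N,\qquad Y^2=\frac{4\log N}{1-s},\qquad P_j=\int_{-Y}^YL_j(t+iy)\,d\Gamma(y).$$

The $P_j$ are real, and (16) will be verified for them.

Apply Proposition 5 with $\rho'=2(t+Y)$ and $\rho=2\rho'$. By (D2), $\log(\rho/a)\sim\log(1/R)$. Since $k/\log n\to\infty$, it follows that

$$|\phi_j(\theta)|\le n^C(1+D)2^{-k\{1+o(1)\}}=o(1+D)\qquad\text{for }|\theta|\le t+Y.$$

Integration gives the first part of (16).

To bound $\mathbb EP_j^2$, put $\theta=t+iy$ and $\theta'=t+iy'$. For $|y|,|y'|\le Y$,

$$\mathbb E\{L_j(\theta)L_j(\theta')\}=(1+\theta\theta'/n)^n=e^{\theta\theta'}[1+O\{n^{-1}(\log n)^2\}].$$

For all $y$ and $y'$ we have $|e^{\theta\theta'}|\le N^2e^{(y^2+y'^2)/2}$. The error term therefore contributes $O\{N^2n^{-1}(\log n)^2\}=o(N)$. By the choice of $Y$, extending the integral of $e^{\theta\theta'}$ to the whole plane changes it by $O(1)$. The resulting Gaussian integral can be evaluated, and gives

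$$\mathbb EP_j^2=(1-s^2)^{-1/2}e^{t^2/(1+s)}+o(N)=o(N).$$

It remains to show that $\mathbb E|P_jP_l|\le1+o(1)$ for any pair $j\ne l$, which may vary with $n$. Fix $y_0$. Let $P_j'$ be the part of the integral $P_j$ over $|y|\le y_0$, and let $\eta_0=\int_{|y|>y_0}e^{y^2/2}d\Gamma$. By (12) and (13),

$$\mathbb E|P_jP_l|\le\mathbb E|P_j'P_l'|+C\eta_0,$$

where $C$ does not depend on $y_0$.

Change to the density $f(1+tu_j+tu_l)$, whose likelihood ratio is $L_j(t)L_l(t)$, and put $v_j=u_j/(1+tu_j)$. Under this density $v_j(X_1)$ has mean zero and variance $\{1+o(1)\}/n$. Also $\sup|v_j|\to0$ and $v_jv_l=0$. By Lindeberg's theorem, $Z_j=\sum_\nu v_j(X_\nu)$ and $Z_l$ converge in law to independent standard normal variables. In addition, $Q_j=\sum_\nu v_j(X_\nu)^2\to_P1$. Hence, uniformly in $|y|\le y_0$,

$$L_j(t+iy)/L_j(t)=\prod_\nu\{1+iyv_j(X_\nu)\}=e^{iyZ_j+y^2/2}+o_P(1).$$

The product is dominated by $\exp(y_0^2Q_j/2)$, each moment of which is bounded in $n$. Therefore, with $Z$ standard normal,

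$$\mathbb E|P_j'P_l'|\to\Big(\mathbb E\Big|\int_{-y_0}^{y_0}e^{iyZ+y^2/2}\,d\Gamma(y)\Big|\Big)^2\le(1+\eta_0)^2.$$

The inequality holds because the integral over the whole line is positive and has mean one. Letting $y_0\to\infty$ establishes (16). Now (18) gives $D\ge\{s^2C_1-o(1)\}(\log N)^{1/2}$, and (c) follows on letting $s\to1$. ∎

To combine the theorems, call a kernel *regular* if it satisfies the conditions of Silverman (1978) other than $\int\delta=1$. That is, $\delta$ is integrable, uniformly continuous, of bounded variation and zero at infinity, and its modulus of continuity $w_\delta$ satisfies the second of the conditions

$$\int|x\log|x||^{1/2}|d\delta(x)|<\infty,\qquad\int_0^1\{\log(1/u)\}^{1/2}\,d\{w_\delta(u)^{1/2}\}<\infty .$$

For such kernels, (2) holds for $f\in\mathcal F$ under (D2), by his Theorem B and the remark opening his Section 4.

The convergence in (2) also holds in every $L^p$. Indeed the normalized process is a sum of independent, centred, uniformly bounded terms, and is bounded in probability. After symmetrization, the Hoffmann-Jørgensen inequality (Ledoux and Talagrand (1991), Proposition 6.8) shows that such sums have bounded moments of every order.

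**Corollary.** *Suppose the hypotheses of Theorem B hold, $\delta$ is regular and $k\to\infty$. Let $V_n$ be the infimum of $\Delta$ over $k$-faithful estimates, divided by the expression* (4)*. Then*

$$\lambda_p^{1/2}\le\liminf V_n\le\limsup V_n\le1 .$$

*Moreover $V_n\to1$ if $\limsup k/\log(1/h)\le\lambda_p$, or if $k/\log(1/h)\to\infty$.*

**Proof.** When $k\le\log(1/h)$, use (9) with $m$ the least even integer not less than $k/(1-\zeta)$. Otherwise use $f_n$. The lower bounds are those of Theorem B. ∎

Notice that some restriction on the window is needed to remove the logarithm. Suppose that $h\to0$ and $R^2/\log n\to\infty$, and that the means of $T_n$ and $f_n$ agree on $\mathcal F$ to within $O(\sigma)$. In the proof of Theorem B take $t^2=s\log N$ and $P_j=L_j(t)$. The densities $f(1+tu_j)$ now belong to $\mathcal F$, while $\mathbb EP_j^2\le N^s$ and $\mathbb E(P_jP_l)=1$. So (18) gives $\Delta\ge c\sigma\{\log(1/h)\}^{1/2}$.

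Notice also that Theorem B must be stated in terms of moments. Let $T_n'$ be the first term of (9), and let $I_n$ be an independent indicator with mean $n^{-2}$. Then $T_n'+n^2I_n(f_n-T_n')$ has exactly the mean of $f_n$, yet its uniform deviation is almost surely $o(\sigma)$. The estimate (9) does not rely on rare large values in this way, since its bound holds in every $L^p$.

## 4. Estimation of derivatives of the density

Let $r$ be an integer with $1\le r<\beta$. The estimate $f_n^{(r)}$ of Bhattacharya (1967) is $h^{-r}$ times an estimate of the form (1) with kernel $\delta^{(r)}$. Accordingly, call an estimate $U_n$ of $f^{(r)}$ *$k$-faithful* if

$$\sup|\mathbb EU_n-\mathbb Ef_n^{(r)}|\le h^{-r}\sigma R^k\qquad\text{for every }f\in\mathcal F .$$

The kernel is assumed to be as in Theorem C of Silverman (1978). Thus $\int\delta=1$; the derivatives of $\delta$ of orders $0,\dots,r$ exist, are integrable and vanish at infinity; $\delta^{(r)}$ is regular; and the Fourier transform of $\delta$ is not constant near the origin.

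**Theorem C.** *Suppose $\delta$ is as above, $1\le r<\beta$,* (D2) *holds and $\liminf k>1$. Let $f$ be an interior member of $\mathcal F$. Then there exist $k$-faithful estimates $U_n$ with $\mathbb E\sup|U_n-f^{(r)}|^2\to0$ if and only if*

$$n^{-1}h^{-2r-1}\min\{k,\log(1/h)\}\to0.\tag{19}$$

*When* (19) *holds, a single $k$-faithful sequence is uniformly consistent, in mean square and almost surely, at every member of $\mathcal F$.*

**Proof.** Integration by parts gives $\mathbb Ef_n^{(r)}=\delta_h*f^{(r)}$. This converges uniformly to $f^{(r)}$, because $f^{(r)}$ is bounded and uniformly continuous. Only $\sup|U_n-\mathbb Ef_n^{(r)}|$ need therefore be considered.

For necessity, apply Theorem B to $h^rU_n$ and the kernel $\delta^{(r)}$. Its proof is valid along subsequences, and every subsequence has a further one on which $k$ is bounded or tends to infinity. Parts (a) and (b) thus give, for large $n$,

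$$\mathbb E\sup|U_n-\mathbb Ef_n^{(r)}|^2\ge c\,n^{-1}h^{-2r-1}\min\{k,\log(1/h)\}.$$

For sufficiency, first consider those $n$ with $k\le\log(1/h)$. Form (9) with the kernel $\delta^{(r)}$ and with $m$ as in the Corollary, and put $U_n=h^{-r}T_n$. By Theorem A this estimate is $k$-faithful for large $n$. Its uniform deviation is $O(h^{-r}\sigma k^{1/2})$ almost surely and in mean square, and this tends to zero by (19).

For the remaining $n$, put $U_n=f_n^{(r)}$. Along these indices (19) is Silverman's condition. Almost sure convergence follows from his Theorem C, with the window redefined as $1/\log n$ at the other indices. Convergence in mean square follows from the $L^2$ form of (2). ∎

Suppose finally that $nh^{2r+1}\to\infty$ but $nh^{2r+1}=O(\log n)$. Silverman's theorem shows that $f_n^{(r)}$ is then not even weakly uniformly consistent. On the other hand, (D2) holds automatically for every $\beta>r$. Choose even $m\to\infty$ with $m=o(nh^{2r+1})$, and form $U_n=h^{-r}T_n$ as above. On every Hölder ball of order greater than $r$, the mean of $U_n$ differs from that of $f_n^{(r)}$ by less than any power of $1/n$, and $U_n$ is uniformly consistent both almost surely and in every $L^p$.
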